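# One internal regret-free strategy for all levels of accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract:** Lehrer and Solan showed that, under imperfect monitoring, every response correspondence and every $\varepsilon>0$ admit an internal $\varepsilon$-regret-free strategy. Their strategy depends on $\varepsilon$ and comes with no rate. We construct one strategy that serves all $\varepsilon$ simultaneously. Among the first $T$ stages, only $O(\varepsilon^{-(d+3)}\ln T)$ use a mixed action that fails to be $\varepsilon$-optimal in hindsight, where $d$ is the dimension of the set of footprints. The factor $\ln T$ cannot be reduced. For pessimistic and optimistic decision makers the bound improves to $O(\varepsilon^{-3}\ln\ln T)$, and for pessimistic ones we prove a matching lower bound.

**Journal of Economic Literature classification numbers:** C72, C73, D81, D83

**Keywords:** internal regret, imperfect monitoring, response correspondence, calibration, uniform guarantees.

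## 1 Introduction

A decision maker (DM) acts repeatedly in an environment about which she holds no prior. Her payoff depends on her action and on a state chosen by nature, and all she learns about the state is a noisy signal. Looking back, she may sort the stages by the mixed action she used, and ask whether each mixed action suited its own stages. This paper concerns the number of stages for which the answer is negative.

When states are observed, Hannan (1957) showed how to match the best constant action. Foster and Vohra (1997) and Hart and Mas-Colell (2000) showed how to do so separately on the stages of each action, that is, how to avoid internal regret. Rustichini (1999) extended Hannan's theorem to imperfect monitoring for a pessimistic DM, who evaluates an alternative by the worst payoff consistent with her signals.

Lehrer and Solan (2016) treated internal regret under imperfect monitoring. They described the DM's attitude to uncertainty by an arbitrary *response correspondence*. For each $\varepsilon>0$ they found a strategy with a finite range, under which every mixed action that is played infinitely often is eventually $\varepsilon$-optimal. The accuracy $\varepsilon$ has to be fixed before play begins, and the conclusion is asymptotic.

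Subsequent work obtained rates for a weaker criterion, in which the regret of each mixed action is weighted by its frequency (Perchet, 2009, 2011; Mannor, Perchet and Stoltz, 2014). The result closest to ours is that of Perchet (2011). He showed that a pessimistic DM can keep her expected cumulative internal regret at $O(T^{2/3})$, the best possible order. For the rates of external regret see Lugosi, Mannor and Stoltz (2008), Kwon and Perchet (2017), and Lattimore (2022). A cumulative bound of order $T^{2/3}$ still allows that many stages to be spent on mixed actions that are grossly unsuitable.

Call a stage *$\varepsilon$-regretted* at time $T$ if its mixed action is not $\varepsilon$-optimal over the stages, up to $T$, in which it was used. We prove the following.

- For every response correspondence, a single strategy keeps the number of $\varepsilon$-regretted stages at $O(\varepsilon^{-(d+3)}\ln T)$, for all $\varepsilon$ and $T$ at once. Truncating it gives the theorem of Lehrer and Solan with an explicit bound.
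- For a class that includes the pessimistic and the optimistic DM, the bound is $O(\varepsilon^{-3}\ln\ln T)$. Gross errors are thus confined to $O(\ln\ln T)$ stages.
- Both the exponent and the iterated logarithm in the second bound are optimal. In the first bound $\ln T$ is necessary, whatever power of $1/\varepsilon$ is allowed.

To see the difficulty, suppose that information comes only from a costly inspection. A very accurate mixed action seldom inspects. A DM who switches to it may therefore use it for a long time before she learns that circumstances have changed, and it has no good past record to offset these stages. We introduce each new mixed action gradually, in a lottery with an established one whose signals serve both. A priority rule limits the number of mixed actions with a short record.

Several ingredients are borrowed. Counting errors at all accuracies simultaneously follows the Uniform-PAC criterion of Dann, Lattimore and Brunskill (2017), which was devised for stochastic reinforcement learning. The use of the minmax theorem to control a family of tests goes back to Hart's proof of calibration (see Foster and Vohra, 1998). The supermartingale formulation is in the spirit of Vovk, Takemura and Shafer (2005). With observed states, Noarov, Ramalingam, Roth and Xie (2023) bound the bias on each event of a given finite family in terms of its number of occurrences. Adaptive refinement of a grid appears in Kleinberg, Slivkins and Upfal (2008) and, for calibration, in Huang, Morgenstern, Roth and Zhang (2026). The new parts of the construction are the gradual introduction and the priority rule.

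Section 2 contains the model and the results, and Section 3 the proofs. A counting argument and a concentration argument are deferred to the two appendices.

## 2 The Model and the Main Results

### 2.1 The Model

We use the model of Lehrer and Solan (2016). The sets of actions $A$, states $\Omega$ and signals $S$ are finite, and $|A|\ge2$. Put $X=\Delta(A)$ and $Y=\Delta(\Omega)$. The payoff function $u:A\times\Omega\to[0,1]$ and the monitoring structure $\mathfrak s:A\times\Omega\to\Delta(S)$ are extended multilinearly. Each signal $s$ identifies the action $a(s)$ that produced it.

The *footprint* of $y\in Y$ is the vector $\mu(y)\in[0,1]^S$ with coordinates $\mu_s(y)=\mathfrak s(a(s),y)(s)$. The footprints form a polytope $\mathcal M$, whose dimension is denoted by $d$. Note that $d\le|\Omega|-1$. Distances are measured in the supremum norm.

At stage $t$ the DM draws a mixed action $x^t$ from a finitely supported distribution, which may depend on her earlier draws and signals. She then draws $a^t$ from $x^t$. Simultaneously nature chooses $\omega^t$, and the DM observes a signal $s^t$ with law $\mathfrak s(a^t,\omega^t)$. The *range* of her strategy is the set of mixed actions it may use.

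In our positive results nature may react to everything that happened before stage $t$. In the negative results it fixes a sequence of states in advance.

### 2.2 Regretted Stages

A *response correspondence* $\mathrm R$ assigns to each $\mu\in\mathcal M$ a nonempty set $\mathrm R(\mu)\subseteq X$. No continuity or convexity is assumed. The *error* of $x$ against $\mu$ is the distance to the graph of $\mathrm R$:
$$\operatorname{err}(x,\mu):=\inf\big\{\max(\|x-x'\|,\|\mu-\mu'\|):\ \mu'\in\mathcal M,\ x'\in\mathrm R(\mu')\big\}\in[0,1].$$
This is the infimum of those $\varepsilon$ for which $x$ is $\varepsilon$-optimal against $\mu$ in the sense of Lehrer and Solan.

Let $I_x^T=\{t\le T:x^t=x\}$. When this set is nonempty, let $\widehat\omega_x^T$ be the empirical distribution of states over it, and put $\operatorname{err}_x^T:=\operatorname{err}(x,\mu(\widehat\omega_x^T))$.

**Definition 1.** The number of *$\varepsilon$-regretted stages* at time $T$ is
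$$N_T(\varepsilon):=\big|\{t\le T:\ \operatorname{err}_{x^t}^T>\varepsilon\}\big|.$$

When the range is finite, $\sup_TN_T(\varepsilon)<\infty$ if and only if every $x$ that is played infinitely often has $\operatorname{err}_x^T\le\varepsilon$ for all large $T$. The theorem we improve can therefore be stated as follows.

**Theorem 1** (Lehrer and Solan, 2016). *For every $\mathrm R$ and every $\varepsilon>0$ there is a strategy with a finite range such that, for every sequence of states, $\sup_TN_T(\varepsilon)<\infty$ almost surely.*

**Remark 1.** With an infinite range, a condition on the mixed actions that are played infinitely often can be met vacuously, by never repeating one. Definition 1 examines every stage, so it cannot be evaded in this way.

Bounds on $N_T$ also control the cumulative error. If $\kappa\ge2$ and $N_T(\varepsilon)\le F\varepsilon^{-\kappa}$ for all $\varepsilon\in(0,1]$, then
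$$\sum_x|I_x^T|\operatorname{err}_x^T=\int_0^1N_T(\varepsilon)\,d\varepsilon\le\int_0^\infty\min(T,F\varepsilon^{-\kappa})\,d\varepsilon\le2\,T^{1-1/\kappa}F^{1/\kappa}.\tag{1}$$

### 2.3 Examples of Response Correspondences

Let $W(x,\mu)=\min\{u(x,y):\mu(y)=\mu\}$ and $V(\mu)=\max_xW(x,\mu)$. The pessimistic correspondence is $\mathrm R^{WC}(\mu)=\operatorname{argmax}_xW(x,\mu)$. The optimistic correspondence $\mathrm R^{BC}$ is obtained by replacing the minimum in $W$ by a maximum. The cumulative internal regret of a pessimistic DM is
$$\operatorname{Reg}_T:=\sum_x|I_x^T|\,\big(V(\mu(\widehat\omega_x^T))-u(x,\widehat\omega_x^T)\big)^+.$$

**Definition 2.** $\mathrm R$ is *polyhedral* if $\mathcal M$ is a union of nonempty polytopes $P_1,\dots,P_L$, and there are $z_1,\dots,z_L\in X$ with $z_\ell\in\mathrm R(\mu)$ for all $\mu\in P_\ell$.

**Proposition 1.** *(i) $\mathrm R^{WC}$ and $\mathrm R^{BC}$ are polyhedral.*

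*(ii) For $\mathrm R=\mathrm R^{WC}$ we have $\operatorname{Reg}_T\le C\sum_x|I_x^T|\operatorname{err}_x^T$, where $C$ depends only on $u$ and $\mathfrak s$.*

The polyhedral structure of $\mathrm R^{WC}$ is due to Perchet (2011), and part (ii) is essentially Proposition 1 of Lehrer and Solan. We include short proofs.

**Example 1** (Costly inspection). Let $\Omega=\{0,1\}$ and $A=\{0,1,\star\}$. The payoff is $1$ if $a=\omega$ and $0$ otherwise. The action $\star$ reveals the state, and the other two reveal nothing. The DM is pessimistic.

Here no strategy with a finite range satisfies Theorem 1 for all $\varepsilon$. Against the constant state $0$, such a strategy could use only the pure action $0$ infinitely often. Hence there is a stage after which, with positive probability, it uses nothing else. On that event a permanent switch to state $1$ at this stage goes unnoticed.

**Example 2** (Probability matching). Let $A=\Omega=\{0,1\}$, let the state be observed, and identify $x$ and $y$ with the probability they give to $1$. Let $\mathrm R(\mu(y))=\{y\}$. Then $\operatorname{err}(x,\mu(y))=|x-y|/2$, so avoiding regret amounts to calibration. This correspondence is not polyhedral.

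### 2.4 The Main Results

For $\delta\in(0,1)$ write $\rho:=1+\ln(5/\delta)$. The strategies below do not depend on $\delta$, and the conclusions hold for every $\delta$ and every strategy of nature.

**Theorem 2.** *Let $\mathrm R$ be any response correspondence. There is a constant $C$, depending only on the monitoring structure, for which the following hold.*

*(i) There is a strategy under which, with probability at least $1-\delta$,*
$$N_T(\varepsilon)\le C\,(\rho/\varepsilon)^{d+3}\ln T\qquad\text{for all }\varepsilon\in(0,1]\text{ and all }T\ge3.$$

*(ii) For each $\varepsilon\in(0,1]$ there is a strategy with a finite range under which, with probability at least $1-\delta$,*
$$\sup_TN_T(\varepsilon)\le C\,\varepsilon^{-(d+3)}\ln\frac2{\varepsilon\delta}.$$

Letting $\delta\to0$ in part (ii) gives Theorem 1.

**Theorem 3.** *Let $\mathrm R$ be polyhedral. There are a constant $C$ and a strategy under which, with probability at least $1-\delta$,*
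$$N_T(\varepsilon)\le C\,(\rho/\varepsilon)^3\ln\ln T\qquad\text{for all }\varepsilon\in(0,1]\text{ and all }T\ge3.$$

By (1) and Proposition 1, a pessimistic DM who uses this strategy has, almost surely,
$$\operatorname{Reg}_T=O\big(T^{2/3}(\ln\ln T)^{1/3}\big).\tag{2}$$

The last theorem shows that the dependence on $T$ in these bounds is the right one.

**Theorem 4.** *(i) In Example 1 there is $c_0>0$ such that, for every strategy, there is a sequence of states against which, almost surely,*
$$\limsup_{T\to\infty}\frac{\operatorname{Reg}_T}{T^{2/3}(\ln\ln T)^{1/3}}\ge c_0\qquad\text{and}\qquad\limsup_{T\to\infty}\ \sup_{0<\varepsilon\le1}\frac{\varepsilon^3N_T(\varepsilon)}{\ln\ln T}\ge c_0.$$

*(ii) In Example 2, let $\kappa>0$ and $f(T)=o(\ln T)$. For every strategy and every $\gamma>0$ there is a sequence of states against which*
$$\mathbb P\big(N_T(\varepsilon)\le f(T)\,\varepsilon^{-\kappa}\text{ for all }\varepsilon\in(0,1]\text{ and all }T\ge3\big)<\gamma.$$

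**Remark 2.** By (1) and Theorem 4(i), the exponent $3$ in Theorem 3 cannot be lowered, even if $\ln\ln T$ is replaced by a power of $\ln T$.

**Remark 3.** Perchet's (2011) bound on the expected regret at a given stage has no iterated logarithm. The bound (2) holds along the entire play, and Theorem 4(i) shows that the extra factor is then unavoidable.

**Remark 4.** We do not know whether the exponent $d+3$ in Theorem 2 is optimal. The general problem contains calibration, whose optimal exponent is delicate even with two observed states (Noarov, 2026). We have not optimized the dependence on $\delta$.

## 3 Proofs

### 3.1 Proof of Proposition 1

(i) Let $Q$ be the polyhedron of pairs $(x,\beta)$, where $x\in X$ and $\beta$ is an affine function on $\mathbb R^S$ with $\beta(\mu(\omega))\le u(x,\omega)$ for every $\omega$. By linear programming duality,
$$W(x,\mu)=\max\{\beta(\mu):(x,\beta)\in Q\},\qquad\mu\in\mathcal M.$$
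Hence $V(\mu)$ is the maximum over $Q$ of the linear function $(x,\beta)\mapsto\beta(\mu)$, and the maximizers form a face of $Q$.

Choose one point $(z_\ell,\beta_\ell)$ in each of the finitely many nonempty faces. Then $V=\max_\ell\beta_\ell$ on $\mathcal M$. The polytopes $P_\ell=\{\mu\in\mathcal M:\beta_\ell(\mu)\ge\beta_k(\mu)\ \forall k\}$ cover $\mathcal M$, and on $P_\ell$ we have $W(z_\ell,\mu)\ge\beta_\ell(\mu)=V(\mu)$. Thus $\mathrm R^{WC}$ is polyhedral.

The optimistic evaluation is convex in $x$, so some pure action maximizes it. By the same duality, the evaluation of each pure action is a minimum of finitely many affine functions of $\mu$. Cut $\mathcal M$ into polytopes on each of which all these affine functions have a fixed weak order. On each piece one pure action is optimal throughout.

(ii) By Hoffman's (1952) bound there is $C'$ such that, for $\mu,\mu'\in\mathcal M$, every $y$ with footprint $\mu$ lies within $C'\|\mu-\mu'\|$ of some $y'$ with footprint $\mu'$. So $V(\mu)-W(x,\mu)$ is Lipschitz in $(x,\mu)$. It vanishes on the graph of $\mathrm R^{WC}$, and is therefore at most $C\operatorname{err}(x,\mu)$. Finally, $u(x,y)\ge W(x,\mu(y))$. ∎

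### 3.2 Proof of Theorems 2 and 3

#### 3.2.1 Response trees – background

Consider a rooted tree in which each node has finitely many children, and at least one. The depth of a node $w$ is $|w|$, with the root at depth $0$. The *path to $w$* consists of $w$ and its ancestors, and $v\preceq w$ means that $v$ lies on it. Let $n_j$ be the number of nodes of depth $j$. This sequence is nondecreasing.

The tree is a *response tree* if each node $w$ carries a set $D_w\subseteq\mathcal M$, a nonempty polytope $P_w\subseteq\mathcal M$ and a mixed action $z_w$, such that for some constant $K$:

- **(T1)** $D_{\rm root}=\mathcal M$, and $D_w$ is the union of the sets $D_{w'}$ over the children $w'$ of $w$.
- **(T2)** $z_w\in\mathrm R(\mu)$ for all $\mu\in P_w$.
- **(T3)** $\operatorname{dist}(\mu,P_w)\le2^{-|v|}$ whenever $v\preceq w$ and $\mu\in D_v$.
- **(T4)** $\operatorname{dist}(\cdot,P_w)=\max_{g\in G_w}g$, where $G_w$ consists of at most $K$ functions of the form
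$$g(\mu)=\langle\lambda,\mu\rangle-\max_{\mu'\in P_w}\langle\lambda,\mu'\rangle,\qquad\|\lambda\|_1\le1.$$

Each such $g$ is affine, its constant term has absolute value at most $1$, and $|g|\le1$ on $\mathcal M$.

**Lemma 1.** *Every $\mathrm R$ has a response tree with $K=2|S|$ and $n_j\le C2^{jd}$, where $C$ depends only on $\mathcal M$. A polyhedral $\mathrm R$ has a response tree with $n_j\le L$.*

*Proof.* In the general case, the nodes of depth $j$ are the closed dyadic subcubes of $[0,1]^S$ of side $2^{-j}$ that meet $\mathcal M$, ordered by inclusion. There are $O(2^{jd})$ of them, since $\mathcal M$ is a bounded subset of a $d$-dimensional affine space. Put $D_w=w\cap\mathcal M$, let $P_w$ be a single point of $D_w$, and let $z_w$ be a response to that point. In (T4) let $\lambda$ range over the coordinate vectors and their negatives.

In the polyhedral case, attach $L$ infinite chains to the root. A node of the $\ell$-th chain has $D_w=P_w=P_\ell$ and $z_w=z_\ell$. The root carries $\mathcal M$, $P_1$ and $z_1$. Conditions (T1)–(T3) are immediate.

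For (T4), recall that $\operatorname{dist}(\mu,P)$ is the maximum of $\langle\lambda,\mu\rangle-\max_P\langle\lambda,\cdot\rangle$ over $\|\lambda\|_1\le1$. This ball splits into finitely many polytopes on which $\max_P\langle\lambda,\cdot\rangle$ is linear in $\lambda$. The maximum is attained at a vertex of one of them. ∎

#### 3.2.2 The proof

Fix a response tree. Steps 1–3 define the strategy. Step 4 bounds the error of one mixed action, and Step 5 counts the regretted stages. Step 6 treats the finite range.

**Step 1: Preparations.**

Choose pairwise distinct mixed actions $x_w$, one for each node, with
$$\|x_w-z_w\|\le2^{-|w|},\qquad x_w(a)\ge\frac{2^{-|w|}}{2|A|}\quad\forall a\in A.\tag{3}$$
Mixing $z_w$ with the uniform distribution, with weight $\frac34\,2^{-|w|}$ on the latter, satisfies both inequalities strictly. So there are infinitely many choices at each node, and distinctness can be arranged.

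Define the nondecreasing sequence
$$\Lambda_j:=\ln\big(Kn_j(j+2)^3\big)\ge1.$$
A *test* is a triple $(w,i,g)$ with $0\le i\le|w|$ and $g\in G_w$. Its weight is $e^{-\Lambda_{|w|}}$. The weights of all tests sum to at most $\sum_{j\ge0}(j+1)/(j+2)^3<1$.

**Step 2: Tutors and trainees.**

Each node $w$ has a *mass* $m_w$, initially $0$, which accumulates the probabilities given to $x_w$ by the lotteries defined below. The *phase* of $w$ is the largest integer $i\le|w|$ with
$$m_w\ge(8^i-1)\Lambda_{|w|}.$$

A node is *dormant*, *active* or *mature*. Initially the root is mature and all other nodes are dormant. An active node becomes mature, permanently, as soon as its phase reaches its depth.

The *station* of an active node in phase $i$ is its ancestor of depth $i$. Its *route* is the part of its path from the station to the node itself, both included. A dormant node is *ready* if its parent is mature and its path contains no station. The *menu* is the set of mature nodes that have a child that is not mature.

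Each stage proceeds as follows.

1. If some node is ready, a ready node of smallest depth becomes active.
2. The DM draws a node $b$ from the menu, as specified in Step 3. It is called the *tutor*.
3. The *trainee* is the active node $w$ whose station is deepest on the path to $b$. Let $i$ be its phase, so that $i\le|b|$, and put $p=2^{i-|b|-1}\le\frac12$.
4. The DM plays $x_w$ with probability $p$ and $x_b$ with probability $1-p$.
5. Whatever the outcome, $m_w$ grows by $p$ and $m_b$ grows by $1-p$.

The following facts show, among other things, that these instructions are well defined.

**(F1)** *All proper ancestors of an active or mature node are mature. In particular, stations are mature.* This holds because only children of mature nodes are activated.

**(F2)** *The routes of distinct active nodes are disjoint.* Routes only shrink. If the path of a newly activated node met an existing route, it would contain that route's station, and the node would not have been ready.

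**(F3)** *The menu is finite, and the sets $D_b$ of its nodes cover $\mathcal M$. After instruction 1, the path to each menu node contains a station.*

Only finitely many nodes are mature at any time. By (T1), each $\mu\in\mathcal M$ belongs to $D_v$ for all $v$ along some infinite branch. The last mature node of that branch is in the menu.

For the second assertion, if a node has just been activated, then the root is a station. Otherwise no node is ready. A child of $b$ that is not mature then has a station on its path, whether it is active or dormant. By (F1) that station is on the path to $b$.

**(F4)** *The total mass that $w$ gains as a trainee in phases $0,\dots,i$ is at most $8^{i+1}\Lambda_{|w|}$.* Before each such gain its mass is below $(8^{i+1}-1)\Lambda_{|w|}$, and the gain is at most $\frac12$.

**(F5)** *A node activated by stage $T$ has depth at most $1+\log_8T$.* If its depth is $j$, then at its activation the mass of its parent is at least $8^{j-1}-1$ and at most $T-1$.

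Let $\Lambda^*_T$ be the largest value of $\Lambda_{|w|}$ over the nodes that are not dormant at the end of stage $T$. The priority given to small depths ensures that inaccurate tutors are seldom used.

**Claim 1.** *Along every play, and for all $j,T\ge1$, at most $35\,n_j8^j\Lambda_T^*$ of the first $T$ stages have a tutor of depth less than $j$.*

The proof is in Appendix A.

**Step 3: Choosing the tutor.**

Given the tutor, let $\pi^t=px_w+(1-p)x_b$ be the law of the action $a^t$. Estimate the footprint of the current state by
$$\widetilde\mu^t:=\frac{\mathbf 1_{s^t}}{\pi^t(a^t)}\in\mathbb R^S,$$
where $\mathbf 1_s$ is the coordinate vector of $s$. The signal is used whichever of $x_w$ and $x_b$ was drawn.

For any node $w$, let $p^t_{w,i}$ be the probability that the lottery of stage $t$ gives to $x_w$ if $w$ is in phase $i$ at the start of that stage. Otherwise let $p^t_{w,i}=0$. Put $\eta_i:=4^{-i}/(10|A|)$.

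**Lemma 2.** *Conditionally on the past, on the tutor and on $\omega^t$, every test $(w,i,g)$ satisfies, for both signs,*
$$\mathbb E\exp\big(\pm\eta_ip^t_{w,i}\,g(\widetilde\mu^t)\big)\le1+\eta_ip^t_{w,i}\big(\pm g(\mu(\omega^t))+2^{-i}\big).$$

*Proof.* Let $h$ be the depth of the tutor and let $q=p^t_{w,i}$. Then $q\le2^{i-h}$, both for the trainee and for the tutor, whose phase is $h$. By (3), $1/\pi^t(a)\le4|A|2^h$ for every $a$.

The signal $s$ has probability $\pi^t(a(s))\mu_s(\omega^t)$. Hence $\mathbb Eg(\widetilde\mu^t)=g(\mu(\omega^t))$, and
$$|g(\widetilde\mu^t)|\le5|A|2^h,\qquad\mathbb Eg(\widetilde\mu^t)^2\le2\sum_s\frac{\lambda_s^2\,\mu_s(\omega^t)}{\pi^t(a(s))}+2\le10|A|2^h.$$
It follows that $|\eta_iqg(\widetilde\mu^t)|\le1$ and $\eta_i^2q^2\,\mathbb Eg(\widetilde\mu^t)^2\le\eta_iq2^{-i}$. Now use $e^z\le1+z+z^2$ for $|z|\le1$. ∎

Define
$$Z^T_{w,i,g}:=\exp\Big(\eta_i\sum_{t\le T}p^t_{w,i}\big(g(\widetilde\mu^t)-2^{1-i}\big)\Big),\qquad\Phi^T:=\sum_{(w,i,g)}e^{-\Lambda_{|w|}}Z^T_{w,i,g}.$$
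Given the past, let $\Gamma(b,\omega)$ be the expectation of $\Phi^t-\Phi^{t-1}$ when the tutor is $b$ and the state is $\omega$. For each $b$ at most $2K$ terms change, and the DM can compute this finite matrix.

Fix $y\in Y$, and use (F3) to choose $b$ in the menu with $\mu(y)\in D_b$. Suppose that $q=p^t_{w,i}>0$ when $b$ is the tutor. Then the node of depth $i$ on the path to $w$ lies on the path to $b$. By (T1), (T3) and (T4), $g(\mu(y))\le2^{-i}$ for every $g\in G_w$.

Averaging Lemma 2 over $y$ shows that $Z_{w,i,g}$ is multiplied by a factor whose expectation is at most
$$(1+\eta_iq2^{1-i})\exp(-\eta_iq2^{1-i})\le1.$$
Thus for every $y$ there is $b$ with $\Gamma(b,y)\le0$. By the minmax theorem there is a distribution over the menu under which the expectation of $\Gamma(b,\omega)$ is nonpositive for every $\omega$.

The DM draws the tutor from this distribution, which she finds by linear programming. This completes the definition of the strategy. Against every strategy of nature, $\Phi$ is a nonnegative supermartingale with $\Phi^0<1$.

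**Step 4: The error of one mixed action.**

Fix $\delta$ and put $H_w:=\Lambda_{|w|}+\ln(5/\delta)\le\rho\Lambda_{|w|}$. Let $m_w^T$ be the mass of $w$ at the end of stage $T$. Let $\chi^t_{w,i}$ be the indicator that $x^t=x_w$ and that $w$ is in phase $i$ at the start of stage $t$.

**Claim 2.** *With probability at least $1-\delta$, for every $T$ and every test $(w,i,g)$,*
$$\tfrac12m_w^T-H_w\le|I^T_{x_w}|\le2m_w^T+H_w,\tag{4}$$
$$\sum_{t\le T}\chi^t_{w,i}\,g(\mu(\omega^t))\le4\cdot2^{-i}\sum_{t\le T}p^t_{w,i}+21|A|4^iH_w.\tag{5}$$

The proof is in Appendix B. From now on we work on this event.

Let $w$ be in phase $k$ at the end of stage $T$, and suppose that $m_w^T\ge4H_w$. By (4), $|I^T_{x_w}|\ge m_w^T/4$.

Sum (5) over $i\le k$. For $i<k$, (F4) bounds the first term on the right by $32\cdot4^iH_w$. Since $g$ is affine and $|A|\ge2$,
$$|I^T_{x_w}|\;g(\mu(\widehat\omega^T_{x_w}))\le4\cdot2^{-k}m_w^T+(11+28|A|)4^kH_w\le4\cdot2^{-k}m_w^T+34|A|4^kH_w.$$
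By (T2) and (3), $\operatorname{err}(x_w,\mu)\le\max\{2^{-|w|},\operatorname{dist}(\mu,P_w)\}$. Taking the maximum over $g\in G_w$, we obtain
$$\operatorname{err}^T_{x_w}\le16\cdot2^{-k}+136|A|\,\frac{4^kH_w}{m_w^T}\qquad\text{whenever }m_w^T\ge4H_w.\tag{6}$$

**Step 5: Counting the regretted stages.**

Fix $j\ge1$, and consider the nodes that, at the end of stage $T$, are not dormant and have phase less than $j$. Let $M_T(j)$ be the number of stages up to $T$ in which their mixed actions were played.

For each $k<j$, at most $2n_j$ of these nodes are in phase $k$. Indeed, a mature one has depth $k$, and by (F2) the active ones have distinct stations of depth $k$. By (F4), each has gained at most $8^{k+1}\Lambda_T^*$ as a trainee. By Claim 1, all the nodes under consideration together have gained at most $35n_j8^j\Lambda_T^*$ as tutors. Therefore (4) gives
$$M_T(j)\le75\,n_j8^j\Lambda_T^*+2jn_j\big(\Lambda_T^*+\ln(5/\delta)\big).\tag{7}$$

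Given $\varepsilon\in(0,1]$, let $j$ be the smallest integer with $2^j\ge280|A|\rho/\varepsilon$. A node $w$ in phase $k\ge j$ has $m_w^T\ge\frac128^k\Lambda_{|w|}\ge4H_w$. By (6),
$$\operatorname{err}^T_{x_w}\le(16+272|A|\rho)\,2^{-k}\le\varepsilon.$$
Hence $N_T(\varepsilon)\le M_T(j)$. Since $j\rho\le8^j$, inequality (7) and (F5) yield
$$N_T(\varepsilon)\le77\,n_j\,8^j\,\Lambda_{\lfloor1+\log_8T\rfloor}.\tag{8}$$
On the event of Claim 2 this holds for all $\varepsilon$ and $T$, and $2^j\le560|A|\rho/\varepsilon$.

For the first tree of Lemma 1 we have $n_j=O(2^{jd})$ and $\Lambda_k=O(k+1)$, so (8) proves Theorem 2(i). For the second we have $n_j\le L$ and $\Lambda_k=O(\ln(k+2))$, so (8) proves Theorem 3.

**Step 6: A finite range.**

Given $\varepsilon$, let $J$ be the smallest integer with $2^J\ge17/\varepsilon$. Use the first tree, with two changes. Nodes of depth greater than $J$ are never ready. A tutor of depth $J$ has no trainee, so its mixed action is played with probability $1$ and its mass grows by $1$. The range is now finite.

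The sets $D_b$ of the menu still cover $\mathcal M$, and tutors of depth less than $J$ still have trainees. The bounds on $q$ and $\pi^t$ in Lemma 2 remain valid. Hence Steps 3 and 4 are unchanged, and the proofs of Claim 1 and of (7) apply for $j\le J$.

Put $H=\Lambda_J+\ln(5/\delta)$ and $m^*=136|A|8^JH$. By (6), a node in phase $J$ with mass at least $m^*$ has error at most $17\cdot2^{-J}\le\varepsilon$. Applying (4) to the other nodes in phase $J$, we get for every $T$
$$N_T(\varepsilon)\le M_T(J)+n_J(2m^*+H)=O(|A|\,n_J8^JH).$$
Since $n_J8^J=O(\varepsilon^{-(d+3)})$ and $H=O(\ln(2/(\varepsilon\delta)))$, Theorem 2(ii) follows. ∎

### 3.3 Proof of Theorem 4

In both parts we draw the sequence of states at random, independently of the DM. Fubini's theorem then provides a fixed sequence.

#### 3.3.1 Part (i)

We repeat, on growing blocks, the two-point argument behind the $T^{2/3}$ lower bound of Cesa-Bianchi, Lugosi and Stoltz (2006).

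Divide time into consecutive blocks $k=2,3,\dots$ of lengths $27^k$, and let $T_k$ be the last stage of block $k$. Put
$$\Delta_k=3^{-k-1}(\ln k)^{1/3}\le\tfrac14,\qquad r_k=27^k\Delta_k.$$
Then $\sum_{l<k}r_l\le r_k/8$, and $r_k$ is of exact order $T_k^{2/3}(\ln\ln T_k)^{1/3}$.

Draw independent fair bits $\theta_k$. Given these bits the states are independent, and in block $k$ each state equals $\theta_k$ with probability $\frac12+\Delta_k$. Denote the conditional law of $\omega^t$ by $y^t$.

Let $E_k$ be the event that in block $k$ the DM plays $\star$ more than $r_k$ times, or plays $\theta_k$ in at most half of the stages. Condition on everything that precedes the block. Consider her record of the block, stopped just before she sees the result of inspection number $\lfloor r_k\rfloor+1$. Let $\mathbb Q_0$ and $\mathbb Q_1$ be its laws under the two values of $\theta_k$.

Only the results of inspections contribute to the relative entropy, and each contributes at most $16\Delta_k^2$. By the chain rule,
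$$\operatorname{KL}(\mathbb Q_0\|\mathbb Q_1)\le16r_k\Delta_k^2\le\ln k.$$
The Bretagnolle–Huber (1979) inequality states that, for every event $B$,
$$\mathbb Q_0(B^c)+\mathbb Q_1(B)\ge\tfrac12\exp\big(-\operatorname{KL}(\mathbb Q_0\|\mathbb Q_1)\big).$$

Let $B$ be the event that the record is not stopped and that action $0$ is played in more than half of the block. If $\theta_k=0$ then $B^c$ implies $E_k$, and if $\theta_k=1$ then $B$ implies $E_k$. So the conditional probability of $E_k$ is at least $1/(4k)$. These numbers have an infinite sum. By the conditional Borel–Cantelli lemma, infinitely many $E_k$ occur almost surely.

Consider the differences $u(\theta_k,y^t)-u(a^t,y^t)$. In block $k$ they are nonnegative. There they are at least $2\Delta_k$ when $a^t\ne\theta_k$, and at least $\frac12$ when $a^t=\star$. In an earlier block $l$ they are at least $-2\Delta_l$. Hence on $E_k$,
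$$\sum_{t\le T_k}\big(u(\theta_k,y^t)-u(a^t,y^t)\big)\ge\frac{r_k}2-2\sum_{l<k}r_l\ge\frac{r_k}4.\tag{9}$$

In this example the footprint determines $y$. Therefore, for each $\theta\in\{0,1\}$,
$$\operatorname{Reg}_T\ge\sum_{t\le T}\big(u(\theta,\omega^t)-u(x^t,\omega^t)\big).$$
Given the bits, this sum differs from $\sum_{t\le T}(u(\theta,y^t)-u(a^t,y^t))$ by a martingale with bounded increments, which is almost surely $O(\sqrt{T\ln T})$. With (9) this proves the first assertion. The second follows, after decreasing $c_0$, from Proposition 1(ii) and from (1) with $\kappa=3$. ∎

#### 3.3.2 Part (ii)

We may assume that $\kappa\ge2$. Put $\alpha=1/(2\kappa)$ and fix a large $T$. Let the first $T$ states be independent, with
$$\mathbb P(\omega^t=1)=y^t:=\frac13+\frac t{3T}.$$
Let $F=\max\{2,f(3),\dots,f(T)\}=o(\ln T)$. Let $E$ be the event that $N_t(\varepsilon)\le F\varepsilon^{-\kappa}$ for all $t\le T$ and $\varepsilon\in(0,1]$. It suffices to show that $\mathbb P(E)\to0$ as $T\to\infty$.

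**Step 1: Many mixed actions are used.**

On $E$, inequality (1) gives, for every $x$ and every $t\le T$,
$$\Big|\sum_{t'\in I_x^t}(\omega^{t'}-x)\Big|\le4T^{1-1/\kappa}F^{1/\kappa}\le T^{1-\alpha}.$$
Number the mixed actions in order of first use. There are at most $T$ of them. By Azuma's inequality and a union bound, with probability tending to $1$ all the sums $\sum_{t'\in I_x^t}(\omega^{t'}-y^{t'})$ are at most $T^{1-\alpha}$ in absolute value.

When both events occur, all partial sums of $y^t-x$ over $I_x^T$ are at most $2T^{1-\alpha}$ in absolute value. The terms increase with $t$, so they change sign at most once. The numbers $y^t$ are spaced $1/(3T)$ apart. Hence
$$\frac{|I_x^T|^2-1}{12T}\le\sum_{t\in I_x^T}|y^t-x|\le6T^{1-\alpha}.$$
So $|I_x^T|\le9T^{1-\alpha/2}$ for every $x$, and at least $T^{\alpha/2}/9$ distinct mixed actions are used.

**Step 2: Some of them start badly.**

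Call state $1$ *adverse* to $x$ if $x\le\frac12$, and call state $0$ adverse to $x$ otherwise. We may generate the play from independent uniform variables $U_{k,l}$ on $[0,1]$, as follows. When the $k$-th mixed action is used for the $l$-th time, at stage $t$, the adverse state occurs if and only if $U_{k,l}$ is at most its probability under $y^t$. Each variable is used at most once, so the law of the play is unchanged.

Let $r=\lfloor\frac\alpha4\log_3T\rfloor$, and call $k$ *unlucky* if $U_{k,1},\dots,U_{k,r}\le\frac13$. The number of unlucky indices among the first $\lceil T^{\alpha/2}/9\rceil$ is binomial, with mean at least $T^{\alpha/4}/9$. It is therefore at least $r$ with probability tending to $1$.

Thus on $E$, outside an event of vanishing probability, at least $r$ unlucky mixed actions are used. Each meets only its adverse state in its first $r$ uses. Its error is therefore at least $\frac14$ as long as it has been used at most $r$ times.

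If one of them is used for the $r$-th time at a stage $t\le T$, then $N_t(1/5)\ge r$. Otherwise each of them contributes at least one stage to $N_T(1/5)$, so $N_T(1/5)\ge r$. In both cases $E$ forces $r\le5^\kappa F$, which is false for large $T$. ∎

# Appendices

## A Counting the Stages with an Inaccurate Tutor

We prove Claim 1. Fix $j$ and $T$, and write $\Lambda^*=\Lambda_T^*$. Call a stage $t\le T$ *low* if its tutor has depth less than $j$. Call a node *shallow* if its depth is at most $j$, and *deep* otherwise.

In a low stage, a trainee in phase $i$ gains mass at least $2^{i-j}$. By (F4), a given node is the trainee in phase $i$ in at most $8\cdot4^i2^j\Lambda^*$ low stages. So the number of low stages in which it is the trainee and has phase at most $k$ is at most
$$11\cdot4^k2^j\Lambda^*.\tag{10}$$

**Step 1: Shallow trainees.**

By (10), the number of low stages with a shallow trainee is at most
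$$\sum_{k\le j}11\,n_k4^k2^j\Lambda^*\le15\,n_j8^j\Lambda^*.$$

**Step 2: A deep trainee must give way to a shallow node.**

Suppose that a deep node $w$ is the trainee in a low stage $t$, with tutor $b$. Choose a child $c$ of $b$ that is not mature. The node $c$ is shallow. It is also dormant, because otherwise, by (F2), its station would be the deepest on the path to $b$, and $c$ would be the trainee.

Let $v$ be the deepest node common to the paths to $w$ and to $c$. We say that $w$ *blocks at $v$* in stage $t$. By (F1), $v\preceq b$. The station of $w$ lies on both paths. Hence the phase of $w$ is at most $|v|$, and the route of $w$ contains $v$.

We show that *the first descendant of $v$ to be activated after stage $t$, if there is one, is shallow.*

Let $\Pi$ be the part of the path to $c$ that lies strictly below $v$. In stage $t$ it contains no station, by the choice of the trainee.

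Moreover, in stage $t$ no route meets $\Pi$. Such a route would start on the path to $c$, at or above $v$, and so would contain $v$. By (F2) it would be the route of $w$, which avoids $\Pi$ by the definition of $v$.

A station moves only along its route. Therefore, until a descendant of $v$ is activated, $\Pi$ contains no station and $c$ remains dormant. When the first such descendant is about to be activated, it is ready, so the path to $v$ contains no station either. Then $c$ is ready as well. By the priority rule, the activated node has depth at most $|c|\le j$.

**Step 3: Deep trainees.**

Fix $v$, and list the deep nodes that ever block at $v$ in their order of activation. From the activation of such a node until any stage in which it blocks at $v$, its station is on the path to $v$. During that period no descendant of $v$ is ready. So the next node of the list is activated after that stage. By Step 2, a shallow proper descendant of $v$ is activated in between.

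Each node is activated at most once. Thus the length of the list is at most $\nu(v)$, the number of shallow nodes $w'\succeq v$, including $v$ itself. For $k\le j$,
$$\sum_{|v|=k}\nu(v)=n_k+\dots+n_j\le(j-k+1)\,n_j.$$
By (10), each node of the list blocks at $v$ in at most $11\cdot4^{|v|}2^j\Lambda^*$ stages. The number of low stages with a deep trainee is therefore at most
$$11\,n_j2^j\Lambda^*\sum_{k\le j}(j-k+1)4^k\le11\cdot\tfrac{16}9\,n_j8^j\Lambda^*\le20\,n_j8^j\Lambda^*.$$
Adding the bound of Step 1 proves the claim. ∎

## B A Concentration Bound

We prove Claim 2. For a test $(w,i,g)$ abbreviate $p^t=p^t_{w,i}$, $\chi^t=\chi^t_{w,i}$ and $g^t=g(\mu(\omega^t))$. Besides $\ln Z^T_{w,i,g}$, consider the processes
$$\eta_i\sum_{t\le T}p^t\big(g^t-g(\widetilde\mu^t)-2^{-i}\big),\qquad2^{-i}\sum_{t\le T}\big((\chi^t-p^t)g^t-2^{-i}p^t\big).\tag{11}$$
For each node $w$ consider also
$$|I^T_{x_w}|-2m_w^T,\qquad\tfrac12m_w^T-|I^T_{x_w}|.\tag{12}$$

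The exponential of each process in (11) and (12) is a supermartingale that starts at $1$. To see this, condition on the past, on the tutor and on $\omega^t$.

For the first process in (11), apply Lemma 2 with the minus sign. For the second, $\chi^t$ is a Bernoulli variable with mean $p^t$ and $|g^t|\le1$, so
$$\mathbb E\exp(2^{-i}\chi^tg^t)\le\exp\big(p^t(2^{-i}g^t+4^{-i})\big).$$
For (12), a Bernoulli variable $\chi$ with mean $q$ satisfies $\mathbb Ee^{\chi}\le e^{2q}$ and $\mathbb Ee^{-\chi}\le e^{-q/2}$. Since the $x_w$ are distinct, the increment of $m_w$ is exactly the conditional probability that $x^t=x_w$.

Multiply each of these exponentials by $e^{-\Lambda_{|w|}}$, sum them all, and add $\Phi$. The result is a nonnegative supermartingale with initial value at most $5$. By Ville's inequality, it ever exceeds $5/\delta$ with probability at most $\delta$.

Outside this event, $\ln Z^T_{w,i,g}$ and the processes in (11) and (12) are at most $H_w$, for all tests and all $T$. The bounds on (12) are (4). The other three bounds give, in turn,
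$$\sum_{t\le T}p^tg(\widetilde\mu^t)\le2\cdot2^{-i}\sum_{t\le T}p^t+\frac{H_w}{\eta_i},$$
$$\sum_{t\le T}p^tg^t\le3\cdot2^{-i}\sum_{t\le T}p^t+\frac{2H_w}{\eta_i},$$
$$\sum_{t\le T}\chi^tg^t\le4\cdot2^{-i}\sum_{t\le T}p^t+\frac{2H_w}{\eta_i}+2^iH_w.$$
Since $2/\eta_i+2^i\le21|A|4^i$, the last inequality implies (5). ∎
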